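# Short proofs for the robust deployment of virtual network functions against distributed denial of service attacks: a least-squares approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** An operator facing a distributed denial of service attack may have to place its filters without knowing how the malicious traffic is routed. Gicquel, Vanier and Papadimitriou model this situation with one aggregated inequality per routing. They show that these inequalities suffice to stop the traffic on every path, provided that the filtering capacity is allocated once the routing is known. Their argument takes the supply-demand theorem for granted. We give a short self-contained proof which applies Hajek's load balancing idea: minimize the sum of the squared residual flows and make one exchange. The same identity shows that their adversarial sub-problem computes the worst-case damage under the best allocation. We also prove their NP-hardness result on a network with one link, when the numbers of function types and resources are part of the input. A second reduction uses one type and one resource on a general network. Both apply to the polyhedral uncertainty set as well as to a finite list of routings.

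**Keywords:** Distributed denial of service, Network function virtualization, Robust optimization, Supply-demand theorem, Load balancing, Computational complexity.

## 1 Introduction

In a distributed denial of service (DDoS) attack, many sources flood a single target. An operator can respond by starting virtual network functions (VNFs) on its nodes, each of which discards a bounded amount of malicious traffic. In a sliced 5G network, however, the customer controls the routing. The VNFs must then be placed so as to cope with every routing that the links can carry.

Gicquel et al. (2022) formulate this task as a robust optimization problem, called RVNFD. For each routing, they compare two numbers only: the total malicious flow and the total filtering capacity of the nodes it visits. It is not obvious that this protects the target, since spare capacity on one path is of no use on another. Their Proposition 1 states that it does: for every feasible placement and every admissible routing, the nodes can share out their capacity so that each path is completely filtered. As the validity of the model rests on this statement, we regard it as their main theorem. They also prove that the problem is NP-hard (Proposition 2) and that their adversarial sub-problem returns a worst-case routing (Proposition 3).

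We prove all three results and keep their numbering. First, we obtain the main theorem from one minimization and one exchange, without induction, augmenting paths, duality or any theorem on flows or matchings. Second, we replace their NP-hardness construction by a reduction of a few lines with one link and one routing. We add a reduction with one VNF type and one resource. Both cover the polyhedral uncertainty set of the model, which the original reduction does not. Third, we deduce the exactness of the adversarial sub-problem from the identity used for the main theorem, damage being measured under the best allocation.

Section 2 discusses earlier proofs and the origin of the ideas. Section 3 recalls the model and proves Propositions 1 and 2. Section 4 treats the adversarial sub-problem, and Section 5 concludes.

## 2 Related works

We begin with the placement problem and then turn to the feasibility theorem behind it.

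### 2.1 Placement of filters against DDoS attacks

Haddad-Vanier et al. (2019) study VNF placement through a mixed-integer model and a bilevel model. Junosza-Szaniawski et al. (2022) prove hardness results for a related problem, in which the flow through a chosen node is removed entirely. The robust model with capacitated filters considered here is that of Gicquel et al. (2022).

Their proof of the main theorem has two steps. It asserts that, if no allocation exists, some family of paths carries more flow than its nodes can filter. It then restricts the routing to this family and obtains a violated constraint. We keep the second step. The first is correct but is not proved there: it is the bipartite supply-demand theorem of Gale (1957), a weighted form of the theorem of Hall (1935). That step holds the whole difficulty, since the main theorem in turn implies the supply-demand theorem (see the remark in Subsection 3.3).

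### 2.2 Supply-demand theorem and load balancing

The supply-demand theorem is usually derived by building an auxiliary network and applying the max-flow min-cut theorem (Ford and Fulkerson, 1956). Koperberg (2024) proves an equivalent statement from first principles. He uses one induction, in the style of Halmos and Vaughan (1950), to reduce the graph to a forest, and another to construct the allocation.

The closest work to ours is on load balancing. Hajek (1990) shows that an assignment minimizing a strictly convex function of the loads sends load only to least loaded admissible locations. Anantharam and Salez (2016) work with such assignments, including shifted loads and the set of vertices whose load exceeds a threshold. Gonczarowski and Tennenholtz (2016, Section 5.1) outline a proof of the fractional Hall theorem from the equilibria of a resource selection game.

Note that the minimization and the exchange used below are Hajek's, and we do not claim a new method for the supply-demand theorem. Our contribution is to apply them to the signed residual flows of the paths. A single threshold, zero, then yields both the allocation and the routing which certifies it, and the rest of the theory can be omitted. The gain is over the original proof with its first step supplied. A reader who takes Gale's theorem as given will find the two proofs of Proposition 1 similar in length.

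## 3 Problem description and analysis

This section states the model, proves the main theorem, illustrates it and settles the complexity of the problem.

### 3.1 Problem definition

The network is a finite digraph $(\mathcal N,\mathcal L)$ with a target $t$ and a bandwidth $b_l$ on each link $l$. Each attack $a$ in a finite set $\mathcal A$ has a source $s^a\neq t$ and a volume $F^a$. A VNF of type $v\in\{1,\dots,V\}$ costs $K^v$, can filter $\phi^v$ units of flow, and uses $k^{rv}$ units of resource $r\in\{1,\dots,R\}$. Node $n$ owns $Cap^r_n$ units of resource $r$. All data are nonnegative.

Let $\mathcal P^a$ be the set of elementary paths from $s^a$ to $t$. Let $\mathcal P$ be the disjoint union of these sets, so that each $p\in\mathcal P$ belongs to one attack. We write $\mathcal N^p$ for the set of nodes of $p$ other than $t$, and $\mathcal P(n)=\{p: n\in\mathcal N^p\}$. The admissible routings form the polytope

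$$\mathcal U=\Big\{f\in\mathbb R_+^{\mathcal P}:\ \sum_{p\in\mathcal P^a}f^p\le F^a\ \ \forall a\in\mathcal A,\quad \sum_{p\text{ uses }l}f^p\le b_l\ \ \forall l\in\mathcal L\Big\}.$$

A routing $f$ visits the nodes of $\mathcal N(f)=\bigcup_{p:\,f^p>0}\mathcal N^p$.

### 3.2 Mathematical formulation

A *placement* $x$ specifies the number $x^v_n\in\mathbb Z_+$ of VNFs of type $v$ at each node $n$, with $x^v_t=0$. It gives node $n$ the filtering capacity $c_n=\sum_v\phi^vx^v_n$. The *aggregated excess* of a routing is

$$\Delta(f)=\sum_{p\in\mathcal P}f^p-\sum_{n\in\mathcal N(f)}c_n .$$

Problem RVNFD is the following program over placements:

$$\min\ \sum_{n}\sum_{v}K^vx^v_n \tag{1}$$

$$\sum_v k^{rv}x^v_n\le Cap^r_n\qquad\forall n,\ \forall r \tag{2}$$

$$\Delta(f)\le 0\qquad\forall f\in\mathcal U \tag{3}$$

In its *finite version*, $\mathcal U$ is replaced in (3) by a list of routings given in the input.

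An *allocation* assigns an amount $d^p_n\ge0$ of the capacity of node $n$ to each path $p\in\mathcal P(n)$, with $\sum_{p\in\mathcal P(n)}d^p_n\le c_n$. For a routing $f$, the *residual* of path $p$ is

$$\rho^p=f^p-\sum_{n\in\mathcal N^p}d^p_n .$$

It may be negative. The flow reaching the target is $\sum_p\max(\rho^p,0)$. The transportation problem TP of Gicquel et al. (2022) is feasible exactly when some allocation has $\rho^p\le0$ for all $p$.

### 3.3 Exactness of the aggregated filtering constraints

The second sentence of the next proposition is the main theorem. The first will be used again in Section 4.

**Proposition 1.** *For every placement and every $f\in\mathcal U$, there are an allocation and a routing $g\in\mathcal U$ such that the residuals of $f$ satisfy*

$$\sum_{p\in\mathcal P}\max(\rho^p,0)=\Delta(g). \tag{4}$$

*In particular, if the placement is feasible for Problem RVNFD, some allocation filters all the flow of $f$ on every path.*

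*Proof.* Consider the allocations in which every node $n$ with $\mathcal P(n)\ne\emptyset$ hands out exactly $c_n$. They form a nonempty compact set, so one of them minimizes $\sum_p(\rho^p)^2$. For this allocation, let $Q=\{p:\rho^p>0\}$, and let $g$ equal $f$ on $Q$ and $0$ elsewhere. Since $0\le g\le f$, we have $g\in\mathcal U$. Since $f^p\ge\rho^p>0$ on $Q$, we have $\mathcal N(g)=\bigcup_{p\in Q}\mathcal N^p$.

A node lying on a path $p\in Q$ gives nothing to any path $q\notin Q$. Otherwise it could move a small amount $\varepsilon>0$ from $q$ to $p$, which would change the sum of squares by

$$(\rho^p-\varepsilon)^2+(\rho^q+\varepsilon)^2-(\rho^p)^2-(\rho^q)^2=2\varepsilon(\rho^q-\rho^p+\varepsilon).$$

This is negative for small $\varepsilon$, because $\rho^q\le0<\rho^p$.

The paths of $Q$ therefore receive exactly the total capacity of $\mathcal N(g)$, so that

$$\sum_{p\in Q}\rho^p=\sum_{p\in Q}f^p-\sum_{n\in\mathcal N(g)}c_n=\Delta(g).$$

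This is (4). If the placement is feasible, then $\Delta(g)\le0$ by (3), and no residual is positive. □

**Remark.** The following converse is not needed for our proofs. It shows that quoting the supply-demand theorem amounts to quoting the main theorem itself. Suppose that finitely many customers $i$ have demands $h_i>0$, that finitely many suppliers $j$ have stocks $c_j\ge0$, and that $i$ may be served by the suppliers in $\Gamma(i)$. The theorem says that all demands can be met if $\sum_{i\in X}h_i\le\sum_{j\in\Gamma(X)}c_j$ for every set $X$ of customers, where $\Gamma(X)=\bigcup_{i\in X}\Gamma(i)$.

To derive it, make each $i$ a source of volume $|\Gamma(i)|h_i$, with a link of bandwidth $h_i$ to each $j\in\Gamma(i)$. Join each $j$ to $t$ by a link of bandwidth $\sum_ih_i$. Install capacity $(|\Gamma(i)|-1)h_i\ge 0$ at $i$ and $c_j$ at $j$, using for each node a VNF type which consumes no resource.

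Given $f\in\mathcal U$, let $X$ be the set of sources that use all their links. A source in $X$ emits at most $h_i$ more than its capacity, and any other source emits at most its capacity. As $\Gamma(X)\subseteq\mathcal N(f)$, we get $\Delta(f)\le\sum_{i\in X}h_i-\sum_{j\in\Gamma(X)}c_j\le0$, so the placement is feasible. Now apply Proposition 1 to the routing which saturates every link $i\to j$. The paths leaving $i$ must obtain at least $h_i$ from the nodes of $\Gamma(i)$, as required.

### 3.4 Small illustrative example

Take three nodes with $t=3$, links $1\to3$, $1\to2$ and $2\to3$ of bandwidth 1, and one attack of volume 2 at node 1. There are two paths, $p=(1,3)$ and $q=(1,2,3)$. The capacities $c_1=c_2=1$ satisfy (3), because a routing of volume greater than 1 visits both nodes.

Let $f^p=f^q=1$. Node 2 gives its unit to $q$, while node 1 gives $y$ to $p$ and $1-y$ to $q$. The residuals are $1-y$ and $y-1$. Their sum of squares is least at $y=1$, where the attack is stopped. With $y=0$, one unit would reach the target, so the choice of the allocation matters.

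If instead $c_2=0$, the residuals are $1-y$ and $y$, and the minimum is at $y=1/2$. Then $Q=\{p,q\}$, and the unfiltered flow is $1=\Delta(f)$, in agreement with (4).

### 3.5 Complexity analysis

We use two problems shown to be NP-complete by Karp (1972). *Set packing* asks whether a given family of nonempty sets has $B$ pairwise disjoint members. *Vertex cover* asks whether a graph has a set of at most $B$ vertices meeting all its edges.

Case (a) below suffices to prove Proposition 2 of Gicquel et al. (2022) as they state it. Their set covering reduction also has $V=R=1$, and case (b) retains this feature. That reduction concerns the finite version only: on its instances, the polytope $\mathcal U$ simply forces a VNF at every source.

**Proposition 2.** *Problem RVNFD and its finite version are both strongly NP-hard in each of the following cases:*

*(a) the network has one link and one attack, and $V$ and $R$ are part of the input;*

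*(b) $V=R=1$, and the network and the attacks are part of the input.*

*In case (a), even deciding feasibility is NP-hard, and a list of one routing suffices.*

*Proof of (a).* Let $S_1,\dots,S_V\subseteq\{1,\dots,R\}$ and $1\le B\le V$ be an instance of set packing. Take one link $s\to t$ of bandwidth $B$ and one attack of volume $B$ at $s$. Each node owns one unit of each resource. Type $v$ has $\phi^v=K^v=1$ and uses one unit of each resource in $S_v$.

Constraints (2) say that $x_s$ is the incidence vector of a pairwise disjoint subfamily. Both for $\mathcal U=[0,B]$ and for the list $\{B\}$, Constraints (3) say that $\sum_vx^v_s\ge B$. Hence a feasible placement exists if and only if the packing does. □

*Proof of (b).* Let $(W,E)$ be a simple graph with $m\ge1$ edges, and take $\mathcal N=E\cup W\cup\{t\}$. Each edge $e=\{u,w\}$ is the source of an attack of volume $m+2$. It has a link of bandwidth $m$ to $t$, and links of bandwidth 1 to $u$ and to $w$. Each vertex of $W$ has a link of bandwidth $m$ to $t$. Set $\phi^1=m+1$ and $K^1=k^{11}=Cap^1_n=1$, so that a node holds at most one VNF. The list contains two routings of $\mathcal U$ for each $e$, both using attack $e$ alone. The first sends one unit along $e\to t$, and the second saturates the three links leaving $e$.

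Suppose that (2) holds and that (3) holds for the list. The first routing forces a VNF at $e$. The second has volume $m+2>\phi^1$, so it forces another at $u$ or $w$. Thus the equipped nodes consist of $E$ and a vertex cover.

Conversely, equip $E$ and a vertex cover $C$, and let $f\in\mathcal U$. Charge to each $w\in C$ the flow passing through it, which is at most $m$. Charge the remaining flow to its source. At most one end of an edge $e$ lies outside $C$, so $e$ is charged at most $m+1$. All the flow is then charged to equipped nodes of $\mathcal N(f)$ within their capacities, whence $\Delta(f)\le0$.

In both versions, the optimal cost is therefore $m$ plus the minimum size of a vertex cover. Both reductions take polynomial time and use only polynomially bounded integers. □

## 4 Adversarial sub-problem

Gicquel et al. (2022) solve Problem RVNFD by generating Constraints (3) one at a time. For the current placement, which need not be feasible, they solve the following program, denoted by AP:

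$$Z^*_{AP}=\max\ \sum_{p\in\mathcal P}f^p-\sum_{n\ne t}c_nz_n \tag{5}$$

$$\sum_{p\in\mathcal P(n)}f^p\le\Big(\sum_{a\in\mathcal A}F^a\Big)z_n\qquad\forall n\ne t \tag{6}$$

$$f\in\mathcal U,\qquad z\in\{0,1\}^{\mathcal N} \tag{7}$$

The objective subtracts the whole capacity of each visited node, even if part of it cannot be used. One must check that this does not distort the worst case. Define the *damage* $D(f)$ as the minimum of $\sum_p\max(\rho^p,0)$ over all allocations. As in Problem TP, the allocation is thus chosen after the routing. Subsection 3.4 shows why an arbitrary allocation cannot be used in this definition.

**Proposition 3.** *For every placement, each optimal solution $(f^*,z^*)$ of AP gives a worst-case routing, and*

$$D(f^*)=\max_{f\in\mathcal U}D(f)=Z^*_{AP}.$$

*Proof.* For a fixed $f\in\mathcal U$, Constraints (6) say exactly that $z_n=1$ on $\mathcal N(f)$. Since $c\ge0$, the best value of (5) is then $\Delta(f)$. Hence $Z^*_{AP}=\max_{\mathcal U}\Delta=\Delta(f^*)$. By (4), $D(f)\le Z^*_{AP}$ for every $f\in\mathcal U$. On the other hand, the paths used by $f^*$ can receive capacity only from $\mathcal N(f^*)$, so $D(f^*)\ge\Delta(f^*)=Z^*_{AP}$. □

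## 5 Conclusion

Under a least-squares allocation, the flow reaching the target equals the aggregated excess of a sub-routing. This identity justifies both the filtering constraints and the adversarial sub-problem of Gicquel et al. (2022), as long as the allocation may depend on the routing. Their hardness result follows separately from a network with one link and several VNF types and resources.

The proof of Proposition 1 uses only one property of $\mathcal U$: a routing stays admissible when the flow on some paths is set to zero. It therefore remains valid if the model also bounds path lengths or the throughput of nodes. Allocations which must be fixed before the routing is known are not covered and call for a different analysis.

## References

Anantharam, V. and Salez, J. (2016). The densest subgraph problem in sparse random graphs. *The Annals of Applied Probability*, 26(1):305–327.

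Ford, L. R. and Fulkerson, D. R. (1956). Maximal flow through a network. *Canadian Journal of Mathematics*, 8:399–404.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, 7(2):1073–1082.

Gicquel, C., Vanier, S., and Papadimitriou, A. (2022). Optimal deployment of virtual network functions for securing telecommunication networks against distributed denial of service attacks: a robust optimization approach. *Computers and Operations Research*, 146:105890.

Gonczarowski, Y. A. and Tennenholtz, M. (2016). A hydraulic approach to equilibria of resource selection games. arXiv:1403.7605.

Haddad-Vanier, S., Gicquel, C., Boukhatem, L., Lazri, K., and Chaignon, P. (2019). Virtual network functions placement for defense against distributed denial of service attacks. In *Proceedings of ICORES 2019*. SciTePress.

Hajek, B. (1990). Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory*, 36(6):1398–1414.

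Hall, P. (1935). On representatives of subsets. *Journal of the London Mathematical Society*, 10(1):26–30.

Halmos, P. R. and Vaughan, H. E. (1950). The marriage problem. *American Journal of Mathematics*, 72(1):214–215.

Junosza-Szaniawski, K., Nogalski, D., and Rzążewski, P. (2022). Exact and approximation algorithms for sensor placement against DDoS attacks. arXiv:2210.06559.

Karp, R. M. (1972). Reducibility among combinatorial problems. In Miller, R. E. and Thatcher, J. W., editors, *Complexity of Computer Computations*, pages 85–103. Plenum Press.

Koperberg, T. (2024). Couplings and matchings: combinatorial notes on Strassen's theorem. *Statistics and Probability Letters*, 209:110089.
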